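# Measuring Capacity on a Sample by Training One or Two Copies of a Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample based generalization bounds require the VC dimension, growth function or covering number of a class on the $m$ observed points. It has long been proposed to measure these quantities by training on artificial labels. We determine the best worst-case accuracy of such experiments for binary classes that are accessible only through exact training.

With $q$ adaptive training runs, where $m^3\le q\le \exp(m^{1/4})$, the optimal approximation factor for both the VC dimension and the log growth function is $\Theta(\sqrt{m/\log q})$. If two copies of the learner can be trained jointly, the optimal factors fall to $\Theta(\log^2 m)$ and $\Theta(\log m)$ respectively. They are attained by $1+\lfloor\log m\rfloor$ non-adaptive runs, and no fixed number of further copies improves their order. Two copies also estimate sup-norm covering numbers of $[0,1]$-valued classes, up to a polylogarithmic factor and a logarithmic change of scale. Finally, approximation within $m^{1/7}$ is NP-hard under randomized reductions, even when a polynomial-time program for training one copy is supplied.

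**Index Terms:** VC dimension, growth function, covering numbers, random labels, empirical risk minimization, approximate counting.

## 1 Introduction

Classical learning theory charges a classifier for the capacity of its hypothesis class on the worst possible inputs. Shawe-Taylor *et al.* [20] showed that the VC dimension on the observed inputs can be used instead. Williamson, Shawe-Taylor, Schölkopf and Smola [23] extended this to observed covering numbers. The obstacle they identified was evaluation, since no simple method was known for estimating the VC dimension on a sample. For support vector machines they bounded the covering numbers through the Gram matrix. For a general binary class they analysed a test of Ruiz and López de Teruel [18], which trains the class on random labels.

That test belongs to a larger programme of measuring capacity by training. Vapnik, Levin and Le Cun [22] proposed an experiment for the VC dimension, which was studied further in [15]. Barvinok and Samorodnitsky [4, 5] estimated the size of a set system by optimizing random weights over it. Random labels and random weights give approximation factors of order $\sqrt m$. They also give generalization bounds directly [3], but only for the sampling distribution. The VC dimension of a pool of points controls learning under every distribution on that pool.

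We ask how accurate any training experiment can be. Our main result is Theorem 5.1, which gives the following optimal factors for $q$ exact training runs, with $m^3\le q\le\exp(m^{1/4})$.

| Copies trained jointly | Log growth function | VC dimension |
|---|---|---|
| one | $\Theta(\sqrt{m/\log q})$ | $\Theta(\sqrt{m/\log q})$ |
| two, or any larger fixed number | $\Theta(\log m)$ | $\Theta(\log^2 m)$ |

The first row shows that polynomially many adaptive choices of labels and weights gain only a factor $\sqrt{\log m}$ over random labels. The second row rests on a different experiment. Force two hypotheses to agree on a random set of points, and train them to disagree as often as possible on a set about four times as large. Repeat at each dyadic set size and add up the disagreements. Section 4 also adapts this experiment to the covering numbers used in [23].

Training two hypotheses to disagree is familiar from domain adaptation, where it compares distributions [6]. We know of no earlier use of it to approximate capacity. Earlier hardness results for the VC dimension concern classes given by a matrix [14] or by an evaluation circuit [16]. Counting by hashing [21] is very accurate, but it imposes constraints that couple different points, whereas a training loss is a sum over points.

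## 2 Background Results

We identify the sample with $[m]=\{1,\dots,m\}$, and a binary class with its restriction $H\subseteq\{0,1\}^m$. The growth function on the sample is then $|H|$. We write $\log$ for base 2, and $c$ for absolute constants whose value may change.

Let $\Sigma=\{0,1\}^k$. An *array* $X\in\Sigma^m$ has $m$ columns $X_i\in\Sigma$ and $k$ rows in $\{0,1\}^m$. A function $u(X)=\sum_i u_i(X_i)$ is *additive*. A set $\{X:u(X)>\theta\}$ with $u$ additive is a *halfspace*.

**Definition 2.1 (Training Calls)** *A $k$-copy call specifies an additive loss on $\Sigma^m$. It returns an array of least loss among those whose rows all belong to $H$.*

A one-copy call is empirical risk minimization with arbitrary labels and weights. Our upper bounds allow any tie-breaking. Our lower bounds hold with lexicographic tie-breaking. That rule can be implemented by a small additive perturbation of the loss, so in the lower bounds we assume that there are no ties.

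**Definition 2.2 (Measurement)** *A procedure measures a quantity $Q$ within a factor $\alpha$ if, for every $H$ with $|H|\ge2$, its output $U$ satisfies $Q(H)\le U\le\alpha Q(H)$ with probability at least $2/3$. It knows $m$, may be randomized and adaptive, and has unlimited computation between calls.*

To rule out a factor $\alpha$, it suffices to find random classes $H_0\subseteq H_1$ with the following property. For every deterministic procedure, with probability at least $0.9$, the runs on the two classes coincide and $Q(H_1)>\alpha Q(H_0)>0$.

**Theorem 2.3 (Standard Estimates)** *Consider a class of VC dimension at most $d$, where $d\ge1$.*

1. [19] *It has at most $(en/d)^d$ patterns on any $n\ge d$ points.*
2. [10] *For $0<\epsilon\le1$, it has a proper $\epsilon$-cover in normalized Hamming distance of size at most $(e/\epsilon)^{cd}$.*
3. [7] *With probability $0.99$ over $n\ge d$ independent draws, the probability $p$ and frequency $\hat p$ of every event in the class satisfy $p\le2\hat p+\Delta$ and $\hat p\le 2p+\Delta$, where $\Delta=c(d/n)\ln(en/d)$.*

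We also apply Part 3 to symmetric differences, which have VC dimension $O(d)$.

The next lemma is a form of the sampling lemma of Gärtner and Welzl [8]. Random functions are used to mask planted ones from a training oracle in [17].

**Lemma 2.4 (Decoys)** *Fix a deterministic procedure making at most $q$ calls with $k$ copies, and a finite list of distributions on $\Sigma$. For each $\nu$ in the list, draw $N$ independent arrays from $\nu^m$. Let $H_0$ consist of all their rows. Let $\mathcal B$ be the set of arrays whose rows, when added to $H_0$, change the run. Then:*

1. *$\mathbb E\,\nu^m(\mathcal B)\le kq/N$ for every $\nu$ in the list.*
2. *$\mathcal B$ is a union of at most $q(|H_0|+k)^k$ halfspaces, and of at most $q$ if $k=1$.*
3. *If adding a class $G$ to $H_0$ changes the run, then some array with rows in $G$ belongs to $\mathcal B$.*

**Proof** Draw one more array from $\nu^m$ and run the procedure on the enlarged class. At most $kq$ hypotheses are returned. Deleting an array changes the run only if it is the sole source of one of them. So at most $kq$ of the $N+1$ exchangeable arrays have this property, which proves Part 1.

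Added rows change the run exactly when they improve on some answer in the run on $H_0$. An improvement is specified by the call and by a way of filling each of the $k$ slots with a member of $H_0$ or an added row. Its loss is additive in the added array, and at least one slot must use an added row. This proves Part 2. An improvement uses at most $k$ added rows, which proves Part 3. ∎

## 3 Training One Copy

A *random $\theta$-cube* in $\{0,1\}^m$ is formed by treating the coordinates independently. Each is left free with probability $\theta$, and is otherwise fixed to a uniform bit. Let $\mu$ denote the uniform measure.

**Lemma 3.1 (A Cube Trains Like a Point)** *A random $\theta$-cube meets a fixed halfspace $S$ with probability at most $\sqrt{e^{m\theta^2}\mu(S)}$.*

**Proof** Let $u$ define $S$. Set each free coordinate $i$ to a fixed maximizer of $u_i$. The cube meets $S$ exactly when the resulting vertex lies in $S$. That vertex has independent coordinates, each equal to its preferred value with probability $(1+\theta)/2$. Its density with respect to $\mu$ therefore has second moment $(1+\theta^2)^m$. Apply Cauchy–Schwarz. ∎

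**Theorem 3.2 (Lower Bound for One Copy)** *For large $m$ and $2\le q\le e^m$, any procedure that measures $\log|H|$ or $\mathrm{VCdim}(H)$ with $q$ one-copy calls has factor $\Omega(\sqrt{m/\log q})$.*

**Proof** Let $H_0$ consist of $N=10^4q^4$ uniform random vectors. Let $G$ be an independent random $\theta$-cube, with $\theta^2=(\ln q)/m$. By Lemmas 2.4 and 3.1, adding $G$ changes the run with probability at most
$$q\,\mathbb E\sqrt{q\,\mu(\mathcal B)}\le q\sqrt{q^2/N}=0.01 .$$
Both quantities are $O(\log q)$ for $H_0$. With probability tending to one, $|H_0|\ge2$ and $G$ has dimension at least $\frac12\sqrt{m\ln q}$. ∎

The matching procedure combines the two devices of [23, Section 3]. It computes the growth function on a subsample, and then fits random weights separately under each observed pattern.

**Theorem 3.3 (Upper Bound for One Copy)** *For large $m$ and $m^3\le q\le\exp(m^{1/4})$, there is a procedure with at most $q$ one-copy calls whose output satisfies, for $|H|\ge2$ and with probability at least $2/3$,*
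$$\log|H|\le U\le c\,\mathrm{VCdim}(H)\sqrt{m/\log q}.$$

**Proof**

*Part 1.* Following [5], let $\Gamma(C)=\mathbb E\max_{h\in C}\sum_i\xi_ih_i$, where the $\xi_i$ are independent standard logistic variables. Split $C$ on a coordinate and use the identity $\mathbb E\max(s,t+\xi)=\ln(e^s+e^t)$. Jensen's inequality and induction give $\ln|C|\le\Gamma(C)$.

Put $d=\mathrm{VCdim}(H)$, and let $C\subseteq H$ have diameter at most $\epsilon m$. The expected maximum of $e^L$ signed sums, each involving at most $r$ of the $\xi_i$, is at most $c(\sqrt{rL}+L)$. Chain through the covers of Theorem 2.3 at scales $\epsilon,\epsilon/2,\dots$, stopping below $1/m$. This gives
$$\Gamma(C)\le c\sqrt{md\,\epsilon\ln(e/\epsilon)}+cd\ln^2m. \tag{1}$$

*Part 2.* Let $T=\lfloor\sqrt q\rfloor$. Draw points independently and uniformly, maintaining the list of patterns of $H$ on the drawn points. Stop just before the list would exceed $T$, or when every point has been drawn. Testing a candidate pattern takes one call, so this uses at most $2mT$ calls.

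The patterns divide $H$ into cells, and large penalties restrict training to any chosen cell. The maximum defining $\Gamma$ has variance $O(m)$ by the Efron–Stein inequality. Hence a median of means, with $O(m\log T)$ calls per cell, gives estimates $\hat\Gamma(C)$ that are all accurate to within 1 with probability $0.9$. The total number of calls is $O(mT\log T)\le q$. Output
$$U=\log(\text{number of cells})+\frac{1+\max_C\hat\Gamma(C)}{\ln2}.$$
When the estimates are accurate, Part 1 gives $U\ge\log|H|$.

*Part 3.* Let $s=(\ln T)/d$. If $s\le2$, take $\epsilon=1$. Otherwise, by Theorem 2.3, either the cells are singletons or at least $\lfloor de^{s-1}\rfloor$ draws were accepted. So with probability $0.99$ every cell has normalized diameter at most $\epsilon=\min(1,cse^{-s})$.

In both cases $\epsilon\ln(e/\epsilon)\le c/s$. The first term of (1) is therefore at most $cd\sqrt{m/\ln T}$. The other terms in $U$ are $O(d\ln^2m)$, which is smaller. ∎

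A polynomial obstruction remains when the training program can be inspected. The proof encodes a witness in a list-decodable code, as in [13]. We use the theorem of Guruswami and Sudan [9]: given $M$ distinct points of $\mathbb F_Q^2$, all polynomials of degree at most $n$ through more than $\sqrt{nM}$ of them can be listed in time polynomial in $M$ and $Q$.

**Theorem 3.4 (Hardness with an Explicit Trainer)** *There are a polynomial-time algorithm $\mathcal A$ and a randomized polynomial-time map from Boolean formulas $\phi$ to a number $D$ and a description of a class $H_\phi\subseteq\{0,1\}^m$ such that, with probability at least $0.9$:*

1. *given the description, $\mathcal A$ answers every one-copy call with rational losses exactly;*
2. *if $\phi$ is unsatisfiable, then $1\le\log|H_\phi|\le D$;*
3. *if $\phi$ is satisfiable, then $\mathrm{VCdim}(H_\phi)>m^{1/7}D$.*

**Proof** Let $\phi$ have $n$ variables, with $n$ large. Put $L=n^8$ and choose a prime $Q\in[L^2,2L^2]$. By Theorem 2.3, with probability $0.99$ a random set $C\subseteq\{0,1\}^L$ of polynomial size meets every halfspace of uniform measure at least $1/(eQ^2)$.

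Draw independent random $L^{-1/2}$-cubes $K_s\subseteq\{0,1\}^L$, for $s\in\mathbb F_Q$. With probability tending to one, their dimensions all lie in $[\sqrt L/2,2\sqrt L]$. Say that a cube *wins* for a loss if its minimum is smaller than the minimum over $C$. By Lemma 3.1, a random cube wins for a fixed loss with probability at most $1/Q$.

The minimum over a cube is linear in the $3L$ indicators describing that cube. So the winning events have VC dimension $O(L)$. By Theorem 2.3, with probability $0.99$, at most $cL\ln L$ of the $K_s$ win, simultaneously for all losses.

Use $Q$ blocks of $L$ points, indexed by $y\in\mathbb F_Q$, so that $m=QL$. Let $t=\lceil\sqrt{cnQL\ln L}\,\rceil$. Let $H_0$ consist of the vectors whose blocks lie in $C$, except that up to $t$ blocks may lie in $\bigcup_sK_s$. For an assignment $a$, let $p_a$ be the polynomial with coefficient vector $a$. Define
$$H_\phi=H_0\ \cup\bigcup_{a\text{ satisfying }\phi}\ \prod_{y\in\mathbb F_Q}K_{p_a(y)}.$$

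To train on $H_0$, optimize each block over $C$ and then take up to $t$ of the largest blockwise improvements offered by the cubes. A product can beat this solution only if its cubes win in more than $t$ blocks. There are at most $cQL\ln L$ winning pairs $(y,s)$, so the Guruswami–Sudan algorithm lists all such $a$. Check each against $\phi$ and optimize over the surviving products. This proves Part 1.

Finally,
$$\log|H_0|\le Q\log(2|C|)+t(\log Q+2\sqrt L)=:D=O(L^2\sqrt n\ln L).$$
Each product is a cube of dimension at least $L^{5/2}/2$. The ratio is $\Omega(L^{7/16}/\ln L)$, whereas $m^{1/7}=O(L^{3/7})$. ∎

## 4 Training Two Copies

A single learner misses the cube of Section 3 because it cannot locate it. Two learners can be asked to stay close to each other without being told where.

**Definition 4.1 (Disagreement Experiment)** *Order the sample uniformly at random, and put $J=1+\lfloor\log m\rfloor$. For $0\le j<J$, let $r_j=\lfloor2^{j-1}\rfloor$ and $n_j=\min(m,2^{j+1}-1)$. Among pairs in $H$ that agree on the first $r_j$ points, let $W_j$ be the largest number of disagreements on the first $n_j$ points.*

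One two-copy call finds $W_j$. Charge $m+1$ for a disagreement on the first $r_j$ points, and $-1$ for a disagreement on the next $n_j-r_j$.

The analysis uses the one-inclusion graph [11] and, as in [10], the deletion of a random coordinate. Let $S_n$ be the unordered set of the first $n$ points. The vertices of its graph are the patterns of $H$ on $S_n$. Two patterns are adjacent if they differ at exactly one point, called the direction of the edge. Let $\kappa_n$ be the largest minimum degree of a subgraph. Repeatedly removing a vertex of least degree shows that there are at most $\kappa_n$ edges per vertex.

**Lemma 4.2 (Growth, Degrees and Disagreement)**

1. $\mathbb E\exp\big(\ln|H|-2\sum_{n=1}^m\kappa_n/n\big)\le1$.
2. *If $2^j\le n\le n_j$, then $\mathbb E\exp(\kappa_n/3-W_j)\le1$.*

**Proof**

*Part 1.* Let $v_n$ be the number of vertices, so $v_0=1$ and $v_m=|H|$. Reveal the ordering backwards. Given the later points, the $n$th point $i$ is uniform on $S_n$. If there are $e_i$ edges in direction $i$, then $v_{n-1}=v_n-e_i$ and $e_i\le v_n/2$. Hence
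$$v_n/v_{n-1}\le1+2e_i/v_n .$$
The conditional expectation of this ratio is at most $\exp(2\kappa_n/n)$. Multiplying over $n$ proves the claim.

*Part 2.* Condition on $S_n$, and start at a vertex of a subgraph of minimum degree $\kappa_n$. Repeat the following step $\kappa_n$ times. Choose an incident edge of the subgraph whose direction has not yet been examined. Cross it if that direction is not among the first $r_j$ points.

Such an edge always exists, since fewer than $\kappa_n$ directions have been examined. If $Y$ edges are crossed, the initial and final patterns agree on the first $r_j$ points and differ on $Y$ points. So $W_j\ge Y$.

The first $r_j\le n/2$ points form a uniform subset of $S_n$, so $Y$ is hypergeometric. Hoeffding's comparison with sampling with replacement [12] gives
$$\mathbb E[e^{-Y}\mid S_n]\le\big(\tfrac12+\tfrac1{2e}\big)^{\kappa_n}\le e^{-\kappa_n/3}.\qquad∎$$

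**Theorem 4.3 (Growth Function via Disagreement)** *Let $|H|\ge2$ and $0<\delta<1/2$, and put*
$$U=11\Big(\sum_{j<J}W_j+J\ln\frac2\delta\Big).$$
*Each of the following holds with probability at least $1-\delta$:*
$$\log|H|\le U,\qquad\qquad U\le cJ\big(\log|H|+\ln(1/\delta)\big).$$
*In particular, $J$ non-adaptive two-copy calls measure $\log|H|$ within $O(\log m)$ and $\mathrm{VCdim}(H)$ within $O(\log^2m)$.*

**Proof** By Lemma 4.2 and Markov's inequality, with probability $1-\delta/2$,
$$\ln|H|\le2\sum_n\kappa_n/n+\ln(2/\delta).$$
Average the exponents in Part 2 of that lemma with weights proportional to $1/n$. By convexity, the exponential of this average has mean at most 1. The numbers $1/n$ sum to at most 1 on each dyadic range. So, with probability $1-\delta/2$,
$$\sum_n\kappa_n/n\le3\sum_jW_j+3J\ln(2/\delta).$$
These two estimates give the first assertion.

For $j\ge1$ we have $r_j\ge n_j/4$. Given $S_{n_j}$, a pair with $t$ disagreements on it agrees on the first $r_j$ points with probability at most $(3/4)^t$. Summing over pairs gives $\mathbb E(4/3)^{W_j}\le|H|^2$. This also holds for $W_0\le1$. Convexity and Markov's inequality now give $\sum_jW_j\le4J\ln(|H|^2/\delta)$ with probability $1-\delta$.

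For the last assertion, take $\delta=1/6$ and use $d\le\log|H|\le d\log(em/d)$, where $d=\mathrm{VCdim}(H)$. ∎

We now consider a class $\mathcal F\subseteq[0,1]^m$. As in [23], $\mathcal N(\gamma,\mathcal F)$ is its covering number by sup-norm balls of radius $\gamma$ with arbitrary centres. A two-copy call minimizes $\sum_i\ell_i(f_i,g_i)$ over $f,g\in\mathcal F$. Our losses take finitely many values, so the minimum is attained.

We need a theorem of Alon, Hanneke, Holzman and Moran [1]. For a class of partial binary functions of VC dimension $d\ge1$ on $M\ge2$ points, there are $2^{cd\log^2M}$ total functions among which every partial function has an extension. Partial classes are also used to construct covers in [2].

**Theorem 4.4 (Covering Numbers via Disagreement)** *Let $\mathcal F\subseteq[0,1]^m$ be nonempty, let $0<\gamma<1$, and let $K\ge1$ be an integer. With $K+1$ non-adaptive two-copy calls one obtains $U$ such that $\log\mathcal N(\gamma,\mathcal F)\le U$ always, and*
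$$\mathbb EU\le cK\,m^{1/K}\log^2(2mK/\gamma)\,\log\mathcal N\big(\gamma/(8K),\mathcal F\big).$$

For $K=\lceil\log m\rceil$ we have $m^{1/K}\le2$, so the factor is polylogarithmic in $m/\gamma$.

**Proof** Order the points at random. Put $\Delta=\gamma/(K+1)$, $m_{-1}=0$, and $m_j=\lceil m^{j/K}\rceil$ for $0\le j\le K$. Consider the pairs that are within $2j\Delta$ on the first $m_{j-1}$ points. Let $W'_j$ be the largest number of the first $m_j$ points on which such a pair differs by more than $(2j+1)\Delta$. Output $U=c\log^2(2m/\Delta)\sum_jW'_j$.

*Part 1.* Suppose that $\mathcal F$ has been divided into cells of diameter at most $2j\Delta$ on the first $m_{j-1}$ points. To each $f$ in a cell associate a partial function on pairs $(i,t)$, where $i$ is among the first $m_j$ points and $t\in\Delta\mathbb Z\cap[0,1]$. Its value is 0 if $f_i\le t$, and 1 if $f_i>t+(2j+1)\Delta$.

A shattered set cannot contain two thresholds at the same point. Its all-zero and all-one patterns then show that its size is at most $W'_j$. Group the members of the cell by their total extensions, leaving the cell whole if the VC dimension is zero. This gives at most $2^{cW'_j\log^2(2m/\Delta)}$ groups.

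Each group has diameter at most $(2j+2)\Delta$ on the first $m_j$ points, since a larger difference would produce conflicting values at some threshold. After stage $K$ all diameters are at most $2\gamma$, so each cell fits in a ball of radius $\gamma$.

*Part 2.* Take a $\Delta/4$-cover of minimum size $N$. A pair attaining $W'_j$ has covering centres that differ by more than $(2j+\frac12)\Delta$ at every counted point, and at none of the first $m_{j-1}$ points. Summing over pairs of centres, as in Theorem 4.3, gives $\mathbb E\exp(W'_jm_{j-1}/m_j)\le N^2$.

Hence $\mathbb EW'_j\le4m^{1/K}\ln N$ for $j\ge1$. Also $W'_0\le1$, and $W'_0=0$ if $N=1$. Since $\Delta/4\ge\gamma/(8K)$, the result follows. ∎

## 5 Optimality for Any Fixed Number of Copies

We can now state the main result.

**Theorem 5.1 (Optimal Accuracy of Training Experiments)** *Fix $k\ge1$. Let $m$ be sufficiently large and $m^3\le q\le\exp(m^{1/4})$. The optimal measurement factors with $q$ calls of $k$ copies are as follows.*

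1. *For $k=1$, they are $\Theta(\sqrt{m/\log q})$ for both $\log|H|$ and $\mathrm{VCdim}(H)$.*
2. *For $k\ge2$, they are $\Theta(\log m)$ for $\log|H|$ and $\Theta(\log^2m)$ for $\mathrm{VCdim}(H)$.*

*The implicit constants depend only on $k$.*

By Theorems 3.2, 3.3 and 4.3, only the lower bounds in Part 2 remain. We construct a class with equal amounts of capacity at logarithmically many scales. We then show that any one call can profit from only a bounded number of those scales.

### 5.1 The Hidden Class

Put $b=\lceil m^{1/4}\rceil$. A *level* is an integer $j$ with $m^{-1/2}\le2^{-j}\le m^{-1/4}$. Independently, assign each point to level $j$ with probability $2^{-j}$, and to no level with the remaining probability. For each level, draw $2^b$ independent uniform words in $\{0,1\}^m$. A member of $G$ chooses one word for each level, follows that word on the points of the level, and is zero elsewhere.

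An array $X^{\mathbf a}$ with rows in $G$ is specified by a matrix $\mathbf a$ containing $k$ word indices for each level. Its *type* $\tau=(\tau_j)$ records, for each level, the partition of $[k]$ into rows with equal indices. There are $m^{O_k(1)}$ types.

Fix a type. For a point $i$ of level $j$, let $V_i\subseteq\Sigma$ consist of the vectors that are constant on the blocks of $\tau_j$. Put $V_i=\{0\}$ if $i$ has no level. For fixed $\mathbf a$, given the levels of the points, the columns $X_i^{\mathbf a}$ are independent and uniform on $V_i$. Unconditionally they are i.i.d., with a law $\nu_\tau$ depending only on the type.

The *rank* of level $j$, and of its points, is the number of levels $j'\le j$ with $\tau_{j'}=\tau_j$. At most $k^k$ levels share a rank. Given all the $V_i$, the levels of the points are independent, and
$$\mathbb P(i\text{ has rank }r\mid V_i)\le2^{1-r}. \tag{2}$$

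Given a parameter $R$, call a level or point *deep* if its rank exceeds $R$, and *shallow* otherwise. Given also $\rho$, form the *probe* $Y^{\mathbf a}$ from $X^{\mathbf a}$ by independently redrawing columns uniformly from $V_i$. Every deep column is redrawn, and each shallow column is redrawn with probability $\rho$.

For fixed $\mathbf a$, the unconditional law of the probe is $\nu_\tau^m$. Given the levels and words, its law depends only on the shallow indices. For a given type, these have at most $2^{k^{k+1}Rb}$ values.

**Lemma 5.2 (Deep Levels Can Be Imitated)** *For every $k$ and $0<\eta<1$ there are $\rho$, $R$ and $A_0$ with the following property. Fix a type, an additive function $u$, and $\beta\ge A_0b$. With probability at least $1-e^{-\beta}$ over the levels and words, every $\mathbf a$ of that type satisfies*
$$\mathbb P_{\rm probe}\big(u(Y^{\mathbf a})\ge u(X^{\mathbf a})\big)\ge e^{-\eta\beta}.$$

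**Proof** Set
$$\zeta=2^{-k}/4,\qquad T=6\beta/\zeta^2,\qquad\rho=\eta\zeta^2/(30k),\qquad\epsilon=\rho\zeta,$$
so that $5k\rho T=\eta\beta$. We choose first $R$ and then $A_0$ sufficiently large, in terms of $k$ and $\eta$ only.

*Part 1: normalization.* Condition on the $V_i$. Centre each $u_i$ under the uniform law on $V_i$, and let $\sigma_i=\max_{V_i}|u_i|$. If more than $T$ of the $\sigma_i$ are nonzero, rescale $u$ so that
$$\sum_i\min(1,\sigma_i^2)=T.$$
Otherwise, which we call the sparse case, rescale so that every nonzero $\sigma_i$ is at least 1. The sum is then at most $T$.

Call $i$ *heavy* if $\sigma_i\ge1$ and *light* otherwise. Put $\bar u_i=u_i/\max(1,\sigma_i)$ and $\bar\sigma_i=\min(1,\sigma_i)$.

*Part 2: three estimates.* We claim that, outside an event of probability $4e^{-2\beta}\le e^{-\beta}$, every $\mathbf a$ of the given type satisfies
$$\sum_{\rm deep}\bar\sigma_i^2\le\epsilon T,\qquad\sum_{\rm deep,\ light}u_i(X^{\mathbf a}_i)\le\epsilon T,\qquad\sum_{\rm shallow}\bar u_i(X_i^{\mathbf a})\le\zeta T. \tag{3}$$

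A sum of independent $[0,1]$-valued variables with mean $\lambda$ exceeds $t$ with probability at most $(e\lambda/t)^t$. By (2), the first sum in (3) has mean at most $2^{1-R}T$. For large $R$, its bound therefore fails with probability at most $e^{-T}$.

For the second sum, write $r_i$ for the rank of $i$. First consider the deep light points with $\sigma_i>2^{-r_i/2}$. The sum of their $\sigma_i$ does not depend on $\mathbf a$, and its mean is at most
$$\sum_{\rm light}\ \sum_{r>R}2^{1-r}2^{r/2}\sigma_i^2\le5\cdot2^{-R/2}T.$$
For large $R$, it exceeds $\epsilon T/2$ with probability at most $e^{-T}$.

Next fix a level of rank $r>R$ and its word indices. Let $\xi$ be the contribution of its points with $\sigma_i\le2^{-r/2}$. Using (2) and $e^x\le1+x+x^2$ on $[-1,1]$, we obtain $\mathbb E\exp(2^{r/2}\xi)\le e^{2T}$. Thus
$$\mathbb P\big(\xi>(3+r)2^{-r/2}T\big)\le e^{-(1+r)T}.$$
Each rank has at most $k^k2^{kb}$ choices of level and indices. For large $A_0$, the total failure probability is at most $e^{-T}$. When there is no failure, these contributions add up to at most $k^kT\sum_{r>R}(3+r)2^{-r/2}$, which is at most $\epsilon T/2$ for large $R$.

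For fixed shallow indices, Hoeffding's inequality bounds the failure probability of the third estimate by $e^{-\zeta^2T/2}=e^{-3\beta}$. For large $A_0$ there are at most $e^\beta$ choices of these indices. Since $T\ge2\beta$, this proves the claim.

*Part 3: a biased probe.* Fix levels and words satisfying (3), and write $X=X^{\mathbf a}$. There are at most $\epsilon T$ deep heavy points. In the sparse case, the probe agrees with $X$ on every heavy point with probability at least $(1-\rho)^T2^{-k\epsilon T}\ge e^{-\eta\beta}$, and we are done.

Otherwise define an array $Z$ with independent columns as follows.

- At a deep heavy point, keep $X_i$.
- At a deep light point, draw uniformly from $V_i$.
- At a shallow heavy point, with probability $\rho$ replace $X_i$ by a maximizer of $u_i$ on $V_i$.
- At a shallow light point, with probability $\rho$ redraw from the law $(1+u_i)/|V_i|$.

We compare the law of $Z$ with that of the probe. By convexity of relative entropy, a shallow point contributes at most $k\rho\bar\sigma_i^2$ to the divergence. A deep heavy point contributes at most $k$, and a deep light point contributes nothing. The total divergence is at most $2k\rho T$.

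Under either shallow replacement law, $\bar u_i$ has mean at least $2^{-k}\bar\sigma_i^2=4\zeta\bar\sigma_i^2$. For light points, this mean is the uniform average of $u_i^2$. For heavy points, it is the maximum of a centred function of sup-norm 1 on at most $2^k$ elements. By (3), the gain $\sum_i(\bar u_i(Z_i)-\bar u_i(X_i))$ has mean at least
$$\rho\big(4\zeta(1-\epsilon)-\zeta\big)T-\epsilon T\ge\epsilon T.$$
Its variance is at most $T$. For large $A_0$, Chebyshev's inequality makes it nonnegative with probability at least $1/2$.

No heavy term is negative, so replacing $\bar u$ by $u$ cannot decrease the gain. Hence $u(Z)\ge u(X)$ with probability at least $1/2$. By the data processing inequality, the probe gives this event probability at least
$$\exp\big(-2(2k\rho T+\ln2)\big)\ge e^{-5k\rho T}=e^{-\eta\beta}.\qquad∎$$

### 5.2 Proof of Theorem 5.1

Apply Lemma 5.2 with $\eta=1/(6k)$. Let $N=\lceil e^{Ab}\rceil$, where $A$ is a sufficiently large constant depending on $k$. Form $H_0$ as in Lemma 2.4, independently of $G$, with $N$ arrays for each law $\nu_\tau$. Put $H_1=H_0\cup G$, and fix a deterministic procedure making at most $q\le e^b$ calls.

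*Part 1: the runs coincide.* Let $\mathcal B$ be as in Lemma 2.4. For large $m$, there are at most $N^{2k}$ pairs consisting of a type and one of the halfspaces that make up $\mathcal B$. These halfspaces are independent of $G$. Take $\beta=3k\ln N$. With probability at least $1-N^{-k}$, the conclusion of Lemma 5.2 holds for all the pairs.

Suppose that it does, and that adding $G$ changes the run. Then some $X^{\mathbf a}$ lies in one of these halfspaces, so
$$\mathbb P_{\rm probe}(Y^{\mathbf a}\in\mathcal B)\ge e^{-\eta\beta}=N^{-1/2}. \tag{4}$$
For a fixed type and fixed shallow indices, the left side has expectation $\mathbb E\,\nu_\tau^m(\mathcal B)\le kq/N$. By Markov's inequality and a union bound, (4) holds for some $\mathbf a$ with probability at most
$$m^{O_k(1)}\,2^{k^{k+1}Rb}\,kq\,N^{-1/2}.$$
This tends to zero for large $A$.

*Part 2: $H_1$ has large capacity.* With probability tending to one, every level contains at least $b$ points. Its words fail to shatter the first $\lfloor b/2\rfloor$ of these with probability at most $2^{b/2}\exp(-2^{b/2})$. There are $\Omega(\log m)$ levels, and $G$ is a product over them. So, with probability tending to one,
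$$\log|H_1|\ge\mathrm{VCdim}(H_1)=\Omega(b\log m).$$

*Part 3: $H_0$ has small capacity.* It is formed from at most $N^2$ arrays, so $\log|H_0|=O_k(b)$. Also $|H_0|\ge2$ with probability tending to one.

Each row has independent entries, equal to 1 with probability at most $m^{-1/4}$. Let $t=\lceil40\ln N/\ln m\rceil$, so that $N^2\le m^{t/20}$. Fix $t$ points. A given array has a row with at least $t/2$ ones on them with probability at most $k2^tm^{-t/8}\le m^{-t/10}$.

Shattering these points requires at least $2^{t-1}/k\ge30$ such arrays. The arrays are independent, so the probability that some $t$ points are shattered is at most
$$m^t\big(N^2m^{-t/10}\big)^{30}\le m^{-t/2}.$$
Thus $\mathrm{VCdim}(H_0)=O_k(b/\log m)$ with probability tending to one.

The two classes therefore produce the same run, while their log growth functions differ by a factor $\Omega_k(\log m)$ and their VC dimensions by a factor $\Omega_k(\log^2m)$. ∎

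## 6 Conclusions

In the worst case, the capacity of a binary class on a sample cannot be measured accurately by retraining one learner polynomially many times, however the labels and weights are chosen. A logarithmic number of joint runs of two learners measures it within polylogarithmic factors, and these factors have optimal order for every fixed number of learners. The estimates are upper confidence bounds, which is the form that sample based generalization theorems require.

Our upper bounds assume exact minimization, and training two copies can be computationally harder than training one. Theorems 3.4 and 4.3 together show that it sometimes is, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not shown that the change of scale in Theorem 4.4 is necessary. We also do not know whether the exponent $1/7$ in Theorem 3.4 can be raised towards $1/2$.
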